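\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fa}{\mathfrak a}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{How many eigenvalues of a $\beta$-Jacobi ensemble are Airy points?}
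\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $p$ eigenvalues of the $\beta$-Jacobi ensemble with parameters $m,n$, for a fixed $\beta>0$. The regime has two soft edges and may be unbalanced: $n/p$ has a limit in $(1,\infty)$ and $m/p$ has a limit in $(1,\infty]$. We apply to the eigenvalues the conformal map of the Riemann--Hilbert analysis, and compare the joint law of the $k$ largest images with that of the $k$ largest points of the Airy$_\beta$ process. The total variation distance tends to zero if and only if $k=o(p)$. If $k/p\to\alpha\in(0,1)$, the two laws are mutually contiguous, and their distance converges to the distance between two explicit Gaussian measures. For $\beta=2$, the leading term of this limit at small $\alpha$ is given by the constant in the $p^{-2/3}$ correction to the Tracy--Widom law. With the usual affine rescaling, the threshold for generic parameters is only $k=o(p^{2/5})$. The results also hold for $\beta$-ensembles with regular one-cut analytic potentials.
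\end{abstract}

\section{Introduction}

The \emph{$\beta$-Jacobi ensemble} is the law of $1>\theta_1>\dots>\theta_p>0$ with density proportional to
\begin{equation}\label{e:jacobi}
\prod_{i=1}^p(1-\theta_i)^{c_1\beta/2}\theta_i^{c_2\beta/2}\prod_{i<j}(\theta_i-\theta_j)^\beta,
\qquad c_1=m-p+1-\tfrac2\beta,\quad c_2=n-p+1-\tfrac2\beta .
\end{equation}
For $\beta=1,2,4$ it describes the spectrum of $(\mathbf A+\mathbf B)^{-1}\mathbf B$, where $\mathbf A,\mathbf B$ are independent $p\times p$ Wishart matrices with $m$ and $n$ degrees of freedom. We fix $\beta>0$ and assume that
\begin{equation}\label{e:regime}
c_1/p\to a_\infty\in(0,\infty],\qquad c_2/p\to b_\infty\in(0,\infty).
\end{equation}
The case $a_\infty=\infty$ is called \emph{unbalanced}.

The behavior of a bounded number of eigenvalues at the edge is well understood. Johnstone \cite{Joh08} proved the Tracy--Widom limit for $\theta_1$ in the balanced real and complex cases. Ram\'irez, Rider and Vir\'ag \cite{RRV} constructed the \emph{Airy$_\beta$ process} $\fa_1>\fa_2>\cdots$, and Holcomb and Moreno Flores \cite{HMF} identified it as the soft edge limit of \eqref{e:jacobi}. For general potentials, see Krishnapur, Rider and Vir\'ag \cite{KRV} and Bourgade, Erd\H os and Yau \cite{BEY}. The latter work treats, for $\beta\ge1$, smooth functions of a fixed number of eigenvalues with indices up to $p^{2/5-\varepsilon}$. Expansions of the law of the largest eigenvalue of unitary ensembles are given in Liu, Mao and Zhang \cite{LMZ}.

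Our starting point is the recent work of Didier, Gkogkou, Lopez Santander and McLaughlin \cite{DGLM} on the unbalanced complex ensemble. They state their expansion in the conformal coordinate $\xi=\chi_p$ of the Airy parametrix, without linearizing it. In that coordinate, their correlation kernel is
\begin{equation}\label{e:DGLM}
K_{\mathrm{Airy}}(\xi,\xi')+\widehat C_p\,p^{-2/3}\big(\Ai(\xi)\Ai'(\xi')+\Ai'(\xi)\Ai(\xi')\big)+O(p^{-1})
\end{equation}
for bounded $\xi,\xi'$. Unlike the correction in an affine coordinate, the one in \eqref{e:DGLM} contains no polynomial factors that grow as one moves into the bulk. This suggests using $\chi_p$ as a normalizing transformation for many eigenvalues at once. \emph{How many of the transformed eigenvalues can be observed before some test tells them apart from Airy points?}

We answer this question for every $\beta>0$. Let $\Delta_p(k)$ be the total variation distance between the $k$ largest transformed eigenvalues and $(\fa_1,\dots,\fa_k)$. Under \eqref{e:regime}, we prove three main results. First, $\Delta_p(k)\to0$ if and only if $k=o(p)$. Second, if $k/p\to\alpha\in(0,1)$, then
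\[
\Delta_p(k)\to D(\alpha)\in(0,1),
\]
where $D(\alpha)$ is the distance between two explicit Gaussian fields, and the two laws are mutually contiguous. Thus no test based on the top $99\%$ of the transformed spectrum separates it from the infinite Airy$_\beta$ process with vanishing error. Third, we find the behavior of $D$ at the origin. For $\beta=2$ it is
\[
D(\alpha)\sim\frac{\widehat C}{\sqrt{2\pi e}}\Big(\frac{3\pi\alpha}{2}\Big)^{2/3},\qquad \widehat C=\lim_{p\to\infty}\widehat C_p ,
\]
which gives the constant in \eqref{e:DGLM} a statistical meaning.

The question is modeled on one that Jiang \cite{Jia06} answered for the entries of Haar matrices. The closest results in total variation that we know compare two ensembles with the \emph{same number} of particles. Jiang \cite{Jia13} and Ma and Shen \cite{MS} approximate strongly unbalanced Jacobi ensembles by Laguerre ensembles. Shcherbina \cite{Shc} and Bekerman, Figalli and Guionnet \cite{BFG} relate ensembles with different potentials by a change of variables. We use Shcherbina's identity, but it does not compare a finite gas with an infinite one. For that we freeze all particles beyond a macroscopic index, as is done in \cite{BEY} at a mesoscopic index. The frozen particles act on the others through a rough potential. Our main step traps the resulting law between two smooth deformations of a reference law, in the multivariate likelihood ratio order of Karlin and Rinott \cite{KR}. This order controls total variation (Lemma~\ref{l:sandwich}). The total positivity of eigenvalue densities on which it rests is classical \cite{DH,KR}, and deformations of size $1/p$ go back to Johansson \cite{Joh98}.

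Section~\ref{s:prelim} contains the definitions and the results that we quote. The main results are stated in Section~\ref{s:main}. In Section~\ref{s:proofs} they are deduced from three auxiliary propositions. Section~\ref{s:comparison} develops the comparison argument, and Section~\ref{s:aux} proves the auxiliary propositions. Section~\ref{s:conclusion} lists open problems, and Appendix~\ref{s:tech} collects technical results.

\section{Preliminaries}\label{s:prelim}

We write $u[s,t]=(u(s)-u(t))/(s-t)$. For a signed measure, $\|\cdot\|$ is the total variation norm, so that $\TV(P,Q)=\frac12\|P-Q\|$. The norm of the marginal on the first $k$ coordinates is $\|\cdot\|_k$. The norm $\|g\|_{\mathrm{BL}}$ is the larger of the supremum of $|g|$ and its Lipschitz constant.

\subsection{The ensembles and the conformal coordinate}

Let $\lambda_1>\dots>\lambda_p$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_ie^{-\beta pV_p(\lambda_i)/2}$, where $V_p:\R\to(-\infty,\infty]$.

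\begin{assumption}\leavevmode
\begin{itemize}
\item[(A1)] On a fixed complex neighborhood of $[-1,1]$, the potential $V_p$ and a function $r_p$ are holomorphic and converge uniformly to limits $V$ and $r$, with $r>0$ on $[-1,1]$. The measure $\mu_p=r_p(\lambda)\sqrt{1-\lambda^2}\,d\lambda$ is a probability measure on $[-1,1]$, and $V_p'(\lambda)=2\,\mathrm{p.v.}\!\int(\lambda-t)^{-1}d\mu_p(t)$ on $(-1,1)$.
\item[(A2)] $\max_j|\lambda_j|\to1$ in probability.
\item[(A3)] Put $\cF_p=\sum_j\delta_{\lambda_j}-p\mu_p$ and $W_p(z)=\int(z-\lambda)^{-1}d\cF_p(\lambda)$. Then $\sup_\Gamma|W_p|$ is bounded in probability for each compact $\Gamma\subset\C\setminus[-1,1]$.
\end{itemize}
\end{assumption}

We write $\mu=\lim\mu_p$. Assumption A holds, after an affine normalization, for a fixed regular one-cut analytic potential \cite{BG}. In particular it holds for the Gaussian ensemble, where $V=2\lambda^2$ and $r=2/\pi$. For \eqref{e:jacobi}, set $a=c_1/p$, $b=c_2/p$ and
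\[
\theta_\pm=\Big(\frac{\sqrt{(1+b)(1+a+b)}\pm\sqrt{1+a}}{2+a+b}\Big)^2,\qquad
\lambda_j=\frac{2\theta_j-\theta_+-\theta_-}{\theta_+-\theta_-}.
\]
Let $-d_-$ and $d_+$ be the images of $\theta=0$ and $\theta=1$. Then $\mu_p$ is the Wachter law, and
\begin{equation}\label{e:wachter}
V_p(\lambda)=-a\log(1-\lambda/d_+)-b\log(\lambda+d_-),\qquad
r_p(\lambda)\propto\frac1{(\lambda+d_-)(1-\lambda/d_+)}.
\end{equation}
The following fact is proved in Appendix~\ref{s:tech}.

\begin{proposition}\label{p:jacobi}
Under \eqref{e:regime}, the $\beta$-Jacobi ensemble satisfies Assumption A.
\end{proposition}

The \emph{conformal coordinate} is
\begin{equation}\label{e:chi}
\chi_p(\lambda)=-\Big(\frac{3\pi p}{2}\,\mu_p[\lambda,1]\Big)^{2/3},\qquad -1\le\lambda\le1 .
\end{equation}
It continues analytically to a fixed neighborhood of $1$, where in the Jacobi case it is the map of \cite{DGLM}. Beyond this range we extend it in any way to an increasing homeomorphism of $\R$. We put
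\[
\xi_j=\chi_p(\lambda_j),\qquad \Delta_p(k)=\TV\big((\xi_1,\dots,\xi_k),(\fa_1,\dots,\fa_k)\big).
\]
Note that $\Delta_p(k)$ is nondecreasing in $k$.

\subsection{Two Gaussian fields}

For $0\le s<1$, define $\vartheta=\vartheta(s)\in[0,\pi)$ by $\mu[\cos\vartheta,1]=s^3$, and let $Z(s)=\tan(\vartheta/2)$. Both functions extend to odd analytic functions on $(-1,1)$ with positive derivative. Write $\log r(\cos\vartheta)=\sum_{j\ge0}\hat r_j\cos j\vartheta$. Let $\fh_V$ and $\fh_\Ai$ be the generalized Gaussian fields on $(0,1)$ with
\begin{align*}
\E\fh_V(s)&=\Big(\frac2\beta-1\Big)\Big(\frac14-\frac{\vartheta}{2\pi}-\frac1{2\pi}\sum_{j\ge1}\hat r_j\sin j\vartheta\Big),&
\operatorname{Cov}_V(s,t)&=\frac1{\beta\pi^2}\log\frac{Z(s)+Z(t)}{|Z(s)-Z(t)|},\\
\E\fh_\Ai(s)&=\frac14\Big(\frac2\beta-1\Big),&
\operatorname{Cov}_\Ai(s,t)&=\frac1{\beta\pi^2}\log\frac{s+t}{|s-t|}.
\end{align*}
Let $\mathsf Q_\alpha$ and $\mathsf P_\alpha$ be the laws of their restrictions to $(0,\alpha^{1/3})$, and define
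\begin{equation}\label{e:D}
D(\alpha)=\TV(\mathsf Q_\alpha,\mathsf P_\alpha),\qquad 0<\alpha<1 .
\end{equation}
Section~\ref{s:gauss} rewrites \eqref{e:D} in terms of Gaussian sequences.

\subsection{Results from the literature}

\begin{itemize}
\item[(F1)] \cite{RRV} For the Gaussian ensemble of size $N$ and fixed $k$, the vector $(2N^{2/3}(\lambda_j-1))_{j\le k}$ converges in law to $(\fa_j)_{j\le k}$. Since $\chi_N'(1)=2N^{2/3}$, so does $(\xi_j)_{j\le k}$.
\item[(F2)] \cite[Theorem 1.1, Remarks 1.2 and 1.3]{BMP} For the Gaussian ensemble there is a complex neighborhood of $[-1,1]$ on which $\E|W_N(z)|^q\le C_q|\Im z|^{-q}$ for all $q,N\ge1$.
\item[(F3)] \cite{Joh98,BG} Let $V_p=V$ satisfy (A1), with the particles confined to $[-1-\delta,1+\delta]$ for a small $\delta>0$. Then (A2) and (A3) hold, and for polynomials $\Phi$,
\begin{equation}\label{e:clt}
\int\Phi\,d\cF_p\ \Rightarrow\ -\int_{0<\vartheta<\pi}\fh_V\;d\Phi(\cos\vartheta).
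\end{equation}
\item[(F4)] \cite{KR} For probability densities on $\R^K$, write $q_1\preceq q_2$ if $q_1(x)q_2(x')\le q_1(x\wedge x')q_2(x\vee x')$ for all $x,x'$. This relation passes to marginals. It implies stochastic domination, and hence the existence of a coordinatewise ordered coupling.
\end{itemize}

\section{Main results}\label{s:main}

Throughout this section, $\beta>0$ is fixed, $1\le k=k_p\le p$, and Assumption A holds. By Proposition~\ref{p:jacobi}, this covers the Jacobi ensemble under \eqref{e:regime}.

\begin{theorem}\label{t:1}
$\Delta_p(k)\to0$ if and only if $k/p\to0$.
\end{theorem}

The second theorem describes what happens when a positive fraction of the spectrum is observed.

\begin{theorem}\label{t:2}
If $k/p\to\alpha\in(0,1)$, then $\Delta_p(k)\to D(\alpha)\in(0,1)$. Moreover, the two laws are mutually contiguous: for Borel sets $E_p\subset\R^k$,
\[
\PP\big((\xi_1,\dots,\xi_k)\in E_p\big)\to0\quad\Longleftrightarrow\quad\PP\big((\fa_1,\dots,\fa_k)\in E_p\big)\to0 .
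\]
If $k/p\to1$, then $\Delta_p(k)\to1$.
\end{theorem}

The third theorem concerns small fractions. Put
\[
\widehat C=\frac{3+2r'(1)/r(1)}{20\,(\sqrt2\,\pi r(1))^{2/3}},\qquad \Theta=1+\sum_{j\ge1}j\hat r_j .
\]

\begin{theorem}\label{t:3}
As $\alpha\to0$,
\[
D(\alpha)=\begin{cases}
\dfrac{|\widehat C|}{\sqrt{2\pi e}}\Big(\dfrac{3\pi\alpha}{2}\Big)^{2/3}+O(\alpha^{4/3}),&\beta=2,\\[3mm]
\dfrac{|2-\beta|\,|\Theta|}{\sqrt{8\pi\beta}}\Big(\dfrac{3\alpha}{8r(1)}\Big)^{1/3}+O(\alpha^{2/3}),&\beta\ne2 .
\end{cases}
\]
\end{theorem}

\begin{remark}
The function $h_p$ of \cite{DGLM} equals $-\pi r_p(\lambda)\sqrt{1+\lambda}$, so $\widehat C$ is the limit of the constant in \eqref{e:DGLM}. Both $\widehat C$ and $\Theta$ are positive in the Jacobi case. Indeed, \eqref{e:wachter} gives $r'(1)/r(1)>-\frac12$. Also, if $\lim d_\pm=(q_\pm+q_\pm^{-1})/2$ with $q_\pm\in[0,1)$, then $j\hat r_j=2q_+^j+2(-q_-)^j$, so that $\Theta=\frac{2q_+}{1-q_+}+\frac{1-q_-}{1+q_-}$.
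\end{remark}

Finally, the conformal map cannot in general be replaced by its linearization.

\begin{corollary}\label{c:affine}
Suppose that $r'(1)/r(1)\ne-\frac14$. The total variation distance between $(\chi_p'(1)(\lambda_j-1))_{j\le k}$ and $(\fa_j)_{j\le k}$ tends to zero if and only if $k=o(p^{2/5})$.
\end{corollary}

\section{Proofs of the main results}\label{s:proofs}

Let $M\to\infty$ be an integer parameter. We use the increasing coordinates $x_j=-(3\pi M/2)^{-2/3}\xi_j$, so that $x_j\approx(j/M)^{2/3}$, and compare two systems:
\begin{itemize}
\item[(E)] the given ensemble, of size $N=p$, with $M=\lfloor\alpha'p\rfloor$ for a fixed $\alpha'\in(0,1)$;
\item[(G)] the Gaussian ensemble of any size $N\ge M^2$, in its own conformal coordinate.
\end{itemize}
Their laws in the coordinates $x_j$ are denoted by $P_E$ and $P_G$. The integrated counting error is
\begin{equation}\label{e:H}
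H(t)=\sum_{j\le M}(t-x_j)_+-\tfrac25M\,t_+^{5/2},\qquad H^k(t)=H(t\wedge x_k).
\end{equation}
We regard both functions as elements of $C[-1,1]$. Note that $H^k$ depends only on $x_1,\dots,x_k$. We assume that
\begin{equation}\label{e:k}
k\ge M^{1/2},\qquad k/M\to\tau^{3/2},\qquad 0\le\tau<1 .
\end{equation}
The next three propositions are proved in Section~\ref{s:aux}.

\begin{proposition}\label{p:clt}
In both systems, $H$ is tight and tends to $0$ on $[-1,0]$, and $x_k\to\tau$ in probability. In system (E), $H$ converges in law to $t\mapsto\int_0^{t_+}\fh_V(\alpha'^{1/3}\sqrt x)\,dx$.
\end{proposition}

The second proposition is the key one. It says that $H^k$ is an asymptotically sufficient statistic for distinguishing the two systems. Given a reference law $R$, put
\[
\cE_L(P)=\inf\big\{\|P-g(H^k)R\|_k:\ \|g\|_{\mathrm{BL}}\le L\big\}.
\]

\begin{proposition}\label{p:suff}
There is a sequence of probability laws $R$ such that $\lim_{L\to\infty}\limsup_{M\to\infty}\cE_L(P)=0$ for both $P=P_E$ and $P=P_G$.
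\end{proposition}

\begin{proposition}\label{p:gauss}
For $0<\alpha<1$, the measures $\mathsf Q_\alpha$ and $\mathsf P_\alpha$ are equivalent and distinct, and $D(\alpha)\to1$ as $\alpha\to1$. In suitable coordinates they are the laws $\mathcal N(\mathbf m,I+\mathbf S)$ and $\mathcal N(0,I)$ of Gaussian sequences, where, as $\alpha\to0$,
\[
\mathbf m=\frac{(\beta-2)\Theta}{2\sqrt\beta}\Big(\frac{3\alpha}{8r(1)}\Big)^{1/3}e_1+O(|\beta-2|\alpha),\qquad
\mathbf S=-\widehat C\Big(\frac{3\pi\alpha}2\Big)^{2/3}e_1\otimes e_1+O(\alpha^{4/3}).
\]
The errors are in the $\ell^2$ and Hilbert--Schmidt norms, respectively.
\end{proposition}

We first record a consequence of Proposition~\ref{p:suff}. Suppose that the laws of $H^k$ under $P_E$ and $P_G$ converge weakly to $\mathsf Q$ and $\mathsf P$. Then
\begin{equation}\label{e:experiment}
\|P_E-cP_G\|_k\to\|\mathsf Q-c\mathsf P\|\qquad\text{for every }c>0 .
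\end{equation}
The lower bound is the weak lower semicontinuity of the norm. For the upper bound, fix $\varepsilon>0$. For large $M$, choose functions $g$ of bounded BL norm with $\|P_E-cP_G-g(H^k)R\|_k\le\varepsilon$. Let $g_*$ be $g/\varepsilon$ truncated to $[-1,1]$. Then $|g|\le g_*g+\varepsilon$, and therefore
\[
\|P_E-cP_G\|_k\le\int(g_*g)(H^k)\,dR+2\varepsilon\le\int g_*(H^k)\,d(P_E-cP_G)+3\varepsilon .
\]
Weak convergence is uniform over functions of bounded BL norm, so \eqref{e:experiment} follows.

\begin{proof}[\textbf{Proof of Theorem~\ref{t:1}, sufficiency}]
Let $k=o(p)$ and $\alpha'=\frac12$. Increasing $k$, we may assume \eqref{e:k} with $\tau=0$. By (F1) and lower semicontinuity, for each $p$ we can take the size of (G) so large that $2\Delta_p(k)\le\|P_E-P_G\|_k+1/p$. By Proposition~\ref{p:clt}, $H^k\to0$ in both systems. Now \eqref{e:experiment} gives $\Delta_p(k)\to0$.
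\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:2} and of necessity in Theorem~\ref{t:1}}]
Apply the part just proved to the Gaussian ensemble. It shows that the first $M$ points of (G) are within $o(1)$, in total variation, of the rescaled Airy points. By a diagonal argument, the same holds for the Gaussian ensemble of size $LM$, as $M\to\infty$ and then $L\to\infty$.

For fixed $L$, Proposition~\ref{p:clt} applies to the latter ensemble with $\alpha'=1/L$. As $L\to\infty$, the mean and covariance of $\fh_V(L^{-1/3}s)$ converge to those of $\fh_\Ai(s)$. Since $H$ is tight in (G), we obtain
\begin{equation}\label{e:airyclt}
H\ \Rightarrow\ \Big(t\mapsto\int_0^{t_+}\fh_\Ai(\sqrt x)\,dx\Big)\qquad\text{in system (G).}
\end{equation}

Let $k/p\to\alpha\in(0,1)$ and take $\alpha'\in(\alpha,1)$, so that $\tau=(\alpha/\alpha')^{2/3}$. The field $\fh_\Ai$ is invariant in law under dilations. Hence the two limit laws of $H^k$ are the images of $\mathsf Q_\alpha$ and $\mathsf P_\alpha$ under the same injective map. By \eqref{e:experiment}, $\|P_E-cP_G\|_k\to\|\mathsf Q_\alpha-c\mathsf P_\alpha\|$. The case $c=1$ gives $\Delta_p(k)\to D(\alpha)$, which lies in $(0,1)$ by Proposition~\ref{p:gauss}.

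For probability measures, $\|Q-cP\|=2\sup_E(Q(E)-cP(E))+c-1$. So, for events depending on $x_1,\dots,x_k$, the relation $P_G(E_p)\to0$ implies
\[
\limsup P_E(E_p)\le\sup_E\big(\mathsf Q_\alpha(E)-c\mathsf P_\alpha(E)\big).
\]
The right side tends to $0$ as $c\to\infty$, because $\mathsf Q_\alpha\ll\mathsf P_\alpha$. The converse is symmetric. The case $k/p\to1$ and the necessity in Theorem~\ref{t:1} follow from monotonicity in $k$, since $D(1-)=1$ and $D>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:3}}]
By Pinsker's inequality, small changes of $\mathbf m$ and $\mathbf S$ move $\mathcal N(\mathbf m,I+\mathbf S)$ in total variation by at most a constant times their $\ell^2$ and Hilbert--Schmidt norms. The theorem thus follows from Proposition~\ref{p:gauss} and the one-dimensional formulas
\[
\TV\big(\mathcal N(\delta,1),\mathcal N(0,1)\big)=\frac{|\delta|}{\sqrt{2\pi}}+O(\delta^2),\qquad
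\TV\big(\mathcal N(0,1+\delta),\mathcal N(0,1)\big)=\frac{|\delta|}{\sqrt{2\pi e}}+O(\delta^2).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:affine}}]
From \eqref{e:chi}, $\chi_p''(1)/\chi_p'(1)\to\frac45(\frac14+r'(1)/r(1))\ne0$. Let $M\to\infty$ with $M=O(p^{2/5})$. In the coordinates $x_j$, linearizing $\chi_p$ replaces $x$ by $x+u(x)/M$, where
\[
u(x)=M^{5/3}p^{-2/3}\big(cx^2+o(1)\big)\quad\text{in }C^4[-1,2],\qquad c\ne0 .
\]
By Theorem~\ref{t:1}, we may replace both $(x_j)_{j\le M}$ and the Airy points by system (G).

If $k=o(p^{2/5})$, choose $M\ge2k$ with $M=o(p^{2/5})$. Cut $u$ off near $[1,2]$, which with high probability does not affect the first $k$ points. Since $u\to0$, Lemmas~\ref{l:tilt} and~\ref{l:A1}, applied to the conditional laws in Lemma~\ref{l:tame}, show that the distance tends to zero. Otherwise, $k\ge M:=\lfloor\delta p^{2/5}\rfloor$ along a subsequence, for some $\delta>0$. By \eqref{e:shift}, the limit in \eqref{e:airyclt} is then translated on $[0,\frac12]$ by a nonzero function. So the distance does not tend to zero.
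\end{proof}

\section{Comparison analysis}\label{s:comparison}

In this section we study gases of $K$ particles whose neighbors on the right are frozen.

\subsection{Tame sequences}

Fix a small $\eta>0$, and put
\[
\ell=M^{-1/100},\qquad K=\lfloor M(1-\ell)^{3/2}\rfloor,\qquad J=[-4\eta,1-\ell/2],\qquad\rho(t)=\tfrac32\sqrt t\,\mathbf 1_{[0,1]}(t).
\]
Let $U$ be the analytic continuation to $(-1,1)$ of the function $\int\log|s-t|\rho(t)\,dt$, $0<s<1$. Explicitly, $U'(s)=3(\sqrt s\operatorname{artanh}\sqrt s-1)$.

We call $x_j$ \emph{$d$-rigid} if $x_j\ge-d\eta$ and $|M(x_j)_+^{3/2}-j|\le d\ell^{-1/4}$. Let $\cB_d$ be the set of $x=(x_1<\dots<x_K)$ whose coordinates are all $d$-rigid. It is the intersection of the ordered chamber with a product of intervals, whose lengths have sum $O(\ell^{-1/4})$. For frozen particles $y=(x_{K+1},\dots,x_M)$ and a function $f$ on $J$, define
\[
\pi_{f,y}(x)=\prod_{i\le K}\Big(e^{\beta(f-MU)(x_i)}\prod_{i<j\le M}(x_j-x_i)_+^\beta\Big),\qquad
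\nu=\sum_{j\le M}\delta_{x_j}-M\rho(t)\,dt .
\]

\begin{definition}\label{d:tame}
A sequence of probability laws $Q$ on $\cB_3$ is \emph{tame} if its densities are proportional to
\begin{equation}\label{e:tame}
\pi_{f,y}(x)\exp\Big(\frac\beta2\iint G\,d\nu\,d\nu\Big)
\end{equation}
and the following conditions hold, with $A$ independent of $M$.
\begin{itemize}
\item[(i)] The coordinates of $y$ are $1$-rigid, $\|G\|_{C^4([-4\eta,1+\eta]^2)}\le A$, and $|f'(t)|+(1-t)|f''(t)|\le A(1-t)^{-5/4}$ on $J$.
\item[(ii)] $Q(\cB_1)\to1$, and the H\"older norm $\|H\|_{3/4}$ on $[-1,1]$ is tight under $Q$.
\end{itemize}
\end{definition}

On $\cB_3$, the function $h(t)=\nu(-\infty,t]$ is $O(\ell^{-1/4})$. It equals $H'$ almost everywhere on $[-1,1]$, and it vanishes for $t<-3\eta$ and for $t>1+C\ell^{-1/4}/M$. Hence, for $\Phi$ bounded in $C^2$,
\begin{equation}\label{e:functional}
\int\Phi\,d\nu=-\Phi'(1)H(1)+\int_{-4\eta}^1\Phi''H\,dt+o(1).
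\end{equation}
In the same way, the double integral in \eqref{e:tame} is, up to $o(1)$, a quadratic form in $H\in C[-1,1]$ of bounded norm.

For the rest of this section, $R$ is a tame sequence with $G=0$ and data $(f_0,y_0)$, and $k$ satisfies \eqref{e:k}. Our goal is the following statement.

\begin{proposition}\label{p:tame}
If $Q$ is tame and $L_M\to\infty$, then $\cE_{L_M}(Q)\to0$.
\end{proposition}

It follows at once from Lemmas~\ref{l:global} and~\ref{l:local} below, by passing to subsequences.

We say that $Q$ is a \emph{tilt of $P$ by $X$} if $X$ is tight under both sequences and, for some constants $c_M$, $dQ/dP=\exp(X-c_M+o(1))$ on events whose probability tends to $1$ under both. Lemma~\ref{l:A1} lists the properties of tilts that we use.

\subsection{Small deformations}

For a function $u$, let $S_u(t)=t+u(t)/M$, acting coordinatewise on vectors, and let
\[
\Xi u(s)=u(s)U'(s)-\int u[s,t]\rho(t)\,dt .
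\]
For $0<s<1$ this equals $\mathrm{p.v.}\!\int u(t)\rho(t)(s-t)^{-1}dt$.

\begin{lemma}\label{l:transport}
Let the supremum and total variation of $u$ on $[-4\eta,2]$, and its $C^3(J)$ norm, be $O(\ell^{-4})$. Let $f$ satisfy Definition~\ref{d:tame}(i). Then there is a function $\cR$ such that, uniformly on $\cB_3$,
\begin{equation}\label{e:transport}
\begin{gathered}
\pi_{f,S_uy_0}(S_ux)\prod_{i\le K}S_u'(x_i)=\pi_{f_0,y_0}(x)\,e^{\cR(x)},\\
\partial_i\cR(x)=\beta(f-f_0-\Xi u)'(x_i)+O(M^{-1/2}).
\end{gathered}
\end{equation}
Moreover, with the frozen particles left in place, uniformly in $t\in[-1,1]$,
\begin{equation}\label{e:shift}
H_{S_ux}(t)=H_x(t)-\int_{-1}^{t\wedge(1-\ell)}u\rho+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The identity holds with
\[
\cR=\beta\sum_{\substack{i\le K\\ i<j\le M}}\log\Big(1+\frac{u[x_i,x_j]}M\Big)
+\sum_{i\le K}\Big(\beta(f-MU)(S_ux_i)-\beta(f_0-MU)(x_i)+\log S_u'(x_i)\Big).
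\]
For $i\le K$ we have $x_i\in[-3\eta,1-3\ell/4]$. For $s$ in this range, $u[s,t]$, $\partial_su[s,t]$ and the total variation of $t\mapsto\partial_su[s,t]$ are $O(\ell^{-6})$. To see this, use the $C^3$ bound for $t\in J$, and $|t-s|\ge\ell/4$ otherwise. Also $U'''=O(\ell^{-2})$ on $J$. Taylor's formula therefore gives
\[
\beta^{-1}\partial_i\cR=\frac1M\sum_{j\le M}\partial_su[x_i,x_j]-(uU')'(x_i)+(f-f_0)'(x_i)+O(\ell^{-12}/M).
\]
Since $h=O(\ell^{-1/4})$, replacing the average by the integral against $\rho$ costs $O(\ell^{-7}/M)$. This proves \eqref{e:transport}.

By \eqref{e:H}, a particle $x_i\le t$ contributes $-u(x_i)/M$ to the change of $H(t)$, and a particle $x_i>t$ contributes nothing. The exceptions are the $O(\ell^{-4})$ particles within $O(\ell^{-4}/M)$ of $t$, whose total contribution is $o(1)$. The same replacement of the sum by an integral gives \eqref{e:shift}.
\end{proof}

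\begin{lemma}\label{l:tilt}
Let $u=u_M$ be bounded in $C^4$ and vanish on a fixed neighborhood of $[1,2]$. Then $(S_u)_*R$ is a tilt of $R$ by $X_u=\beta\int\Xi u\,d\nu$.
\end{lemma}

\begin{proof}
For large $M$ we have $S_uy_0=y_0$ and $S_u\cB_1\subset\cB_2\subset S_u\cB_3$. Take $f=f_0$ in \eqref{e:transport} and integrate along segments in the convex set $\cB_3$. This gives $\cR=-X_u+\mathrm{const}+O(M^{-1/2}\ell^{-1/4})$. By \eqref{e:functional} and \eqref{e:shift}, $X_u$ is tight under $R$, and $X_u(S_ux)-X_u(x)$ is a bounded constant up to $o(1)$. So the density ratio has the required form on $\cB_2$.
\end{proof}

\subsection{The barrier}

\begin{lemma}\label{l:sandwich}
If $R_-\preceq Q\preceq R_+$, then $\|Q-R_-\|_j\le\|R_+-R_-\|_j$ for every $j$.
\end{lemma}

\begin{proof}
By (F4), the marginal densities satisfy $r_-\preceq q\preceq r_+$. Let $E$ be the set of $x$ such that $x\ge x'$ for some $x'$ with $q(x')>r_-(x')$. This set is increasing, hence Lebesgue measurable. For such a pair, $r_-(x)q(x')\le r_-(x')q(x)$, and so $q(x)\ge r_-(x)$. Off $E$ we have $q\le r_-$. Consequently,
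\[
\tfrac12\|Q-R_-\|_j=Q(E)-R_-(E)\le R_+(E)-R_-(E).\qedhere
\]
\end{proof}

We need the action of $\Xi$ on powers. For $\gamma>-1$ and $|s|<1$,
\begin{equation}\label{e:powers}
\Xi\big[(1-t)^\gamma\big](s)=-\tfrac32B(\tfrac12,\gamma+1)\sum_{j\ge0}\frac{(-\gamma-\frac12)_j}{(\frac12)_j}\,s^j .
\end{equation}
Indeed, for $0<s<1$ the principal value is half of an integral over a loop from $1$ around $0$. Deform the loop to the unit circle and expand in $s/t$; the coefficient of $s^j$ is $-\frac32B(\frac12-j,\gamma+1)$. Both sides of \eqref{e:powers} are analytic in $s$.

Formula \eqref{e:powers} has two consequences.
\begin{itemize}
\item[(a)] For $\gamma=j+\frac12$, $j=0,1,\dots$, the right side is a polynomial of degree exactly $j+1$. So every polynomial equals $(\Xi v)'$ for a finite linear combination $v$ of the functions $(1-t)_+^{j+1/2}$.
\item[(b)] For $w(t)=(1-t)^{-1/3}$, the coefficient of $s^j$, $j\ge1$, is positive and of order $j^{-2/3}$. So $(\Xi w)'(s)\ge c(1-s)^{-4/3}$ on $[-4\eta,1)$, with $c>0$, if $\eta$ is small.
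\end{itemize}
The function $w$ is our barrier. Its force, of order $(1-s)^{-4/3}$, dominates the force $O((1-s)^{-5/4})$ of the distant particles. Its size $\ell^{-1/3}$ on the frozen particles dominates their displacements $\ell^{-1/4}$.

\begin{lemma}\label{l:global}
Let $Q$ be tame and $\varepsilon>0$. Every subsequence has a further subsequence along which there are functions $g$ of bounded BL norm with $\limsup\|Q-g(H)R\|_k\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $(f,y,G)$ be the data of $Q$. Let $Q_0$ be the law on $\cB_2$ with density proportional to $\pi_{f,y}$.

\emph{Step 1: trapping $Q_0$.} By Definition~\ref{d:tame}(i), we may assume that $F=(f-f_0)'$ converges locally uniformly on $[-4\eta,1)$ to some $F_\infty$. Fix $\delta\in(0,1]$. Choose $t_0$ close to $1$, and approximate $F_\infty(t\wedge t_0)$ uniformly by a polynomial. Since $\frac54<\frac43$, (a) and (b) provide a function $v$, independent of $M$, such that for large $M$
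\begin{equation}\label{e:approx}
|F-(\Xi v)'|\le\tfrac\delta2(\Xi w)'\quad\text{on }J .
\end{equation}
Put $w_M(t)=\max(1-t,\ell^6)^{-1/3}$ and $u_\pm=v\pm\delta w_M$. These functions satisfy the hypotheses of Lemma~\ref{l:transport}. Moreover, $(\Xi w_M)'=(\Xi w)'+O(\ell^2)$ on $J$. By \eqref{e:transport} and \eqref{e:approx}, the function $\cR_+$ associated with $u_+$ is decreasing in each coordinate on $\cB_3$, and $\cR_-$ is increasing.

Let $\cB^*=S_v^{-1}\cB_2$. As $v$ is bounded, $\cB_1\subset\cB^*\subset\cB_3$. Let $R_\pm$ be the image of $R(\,\cdot\mid\cB^*)$ under $S_{u_\pm}$. By \eqref{e:transport}, the density of $R_+$ is proportional to
\[
\pi_{f,S_{u_+}y_0}\cdot\exp\big(-\cR_+\circ S_{u_+}^{-1}\big)\cdot\mathbf 1_{S_{u_+}\cB^*}.
\]
We compare it with $\pi_{f,y}\cdot1\cdot\mathbf 1_{\cB_2}$, factor by factor.
\begin{itemize}
\item The function $t_+^\beta$ is log-concave, so $(t-s)_+^\beta$ is totally positive of order two. Hence $\pi_{f,y}(x)\pi_{f,y'}(x')\le\pi_{f,y}(x\wedge x')\pi_{f,y'}(x\vee x')$ whenever $y\le y'$. The coordinates of $y$ and $y_0$ differ by $O(\ell^{-1/4}/M)$, while $S_{u_+}$ increases those of $y_0$ by at least $c\delta\ell^{-1/3}/M$. Thus $y\le S_{u_+}y_0$.
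\item The second factor is increasing on $S_{u_+}\cB^*$.
\item Since $S_{u_+}\ge S_v$, both endpoints of each interval defining $S_{u_+}\cB^*$ lie to the right of the corresponding endpoints for $\cB_2$. So $x\in\cB_2$ and $x'\in S_{u_+}\cB^*$ imply $x\wedge x'\in\cB_2$ and $x\vee x'\in S_{u_+}\cB^*$.
\end{itemize}
The argument for $R_-$ is symmetric. We conclude that, for large $M$,
\begin{equation}\label{e:trap}
R_-\preceq Q_0\preceq R_+ .
\end{equation}

\emph{Step 2: the quadratic term.} Take $\delta=1$, and use \eqref{e:trap} to couple configurations $x^-\le x\le x^+$. Compute $H$ for all three with the frozen particles $y$; replacing $y_0$ by $y$ changes $H$ by only $O(\ell^{3/4})$. Each increment of $H$ is a decreasing function of the configuration. So the increments for $x$ lie between those for $x^+$ and $x^-$. By \eqref{e:shift} and the integrability of $w$, the function $H$ is tight in $C[-1,1]$ under $R_\pm$. It is therefore tight under $Q_0$.

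It follows that $Q$ is a tilt of $Q_0$ by a quadratic form in $H$ of bounded norm. By Lemma~\ref{l:A1} and a cutoff in $\|H\|_\infty$, there are $L$ and functions $g_1$ with $\|g_1\|_{\mathrm{BL}}\le L$ and $\limsup\|Q-g_1(H)Q_0\|\le\varepsilon/4$. By tightness, we can choose $\tau'\in(\tau,1)$ so close to $1$ that, with $k'=\lfloor M\tau'^{3/2}\rfloor$,
\begin{equation}\label{e:g1}
\limsup\|Q-g_1(H^{k'})Q_0\|\le\varepsilon/2 .
\end{equation}

\emph{Step 3: closing the gap.} Let $\varphi$ be a smooth cutoff, equal to $1$ near $(-\infty,\tau']$ and to $0$ near $[1,2]$. On the first $k'$ coordinates, $R_\pm$ is within $o(1)$ of $\widetilde R_\pm=(S_{\varphi u_\pm})_*R$. By Lemma~\ref{l:tilt}, $\widetilde R_+$ is a tilt of $\widetilde R_-$ by $2\delta X_{\varphi w}$. By \eqref{e:functional} and \eqref{e:shift}, $X_{\varphi w}$ is distributed under $\widetilde R_\pm$ as
\[
X_{\varphi w}+c(v)\pm\delta c(w)+o(1)
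\]
is under $R$, where $c(u)=\beta\int(\Xi(\varphi w))'\varphi u\rho$. The constant $c(v)$ is the same for both signs. So the last part of Lemma~\ref{l:A1} shows that $\limsup_M\|R_+-R_-\|_{k'}\to0$ as $\delta\to0$, although $v$ depends on $\delta$.

By \eqref{e:trap} and Lemma~\ref{l:sandwich}, the same is true of $\|Q_0-\widetilde R_-\|_{k'}$. Fix a small $\delta$. The law $\widetilde R_-$ is a tilt of $R$ by a bounded linear functional of $H$. Lemma~\ref{l:A1} thus gives functions $g_2$ of bounded BL norm with $\limsup\|Q_0-g_2(H)R\|_{k'}\le\varepsilon/(2L)$. Multiply by $g_1(H^{k'})$, which depends only on the first $k'$ coordinates, and use \eqref{e:g1}. Since $x_{k'}\to\tau'$, the lemma holds with $g(H)=g_1(H(\cdot\wedge\tau'))\,g_2(H)$.
\end{proof}

\subsection{Integrating out the unobserved particles}

\begin{lemma}\label{l:local}
Let $\|g\|_{\mathrm{BL}}\le L$, where $g$ may depend on $M$, and let $\varepsilon>0$. There are functions $\bar g$ of bounded BL norm with $\limsup\|g(H)R-\bar g(H^k)R\|_k\le\varepsilon$.
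\end{lemma}

\begin{proof}
Let $(u_i)$ be a dense sequence in $C_c^\infty(\tau,1)$. By \eqref{e:functional}, we may regard each $X_{u_i}$ as a bounded linear functional of $H$.

\emph{Step 1: uniqueness.} Suppose that $H\in C^{3/4}[-1,1]$ vanishes on $[-1,\tau]$ and that $X_{u_i}(H)=0$ for all $i$. We claim that $H=0$. Extend $H$ by constants to $\R$, and let
\[
T(z)=\big\langle H'',(z-\cdot)^{-1}\big\rangle=2\int_\R\frac{H(t)-H(\Re z)}{(z-t)^3}\,dt .
\]
This function is holomorphic off $[\tau,1]$. It is $O(z^{-2})$ at infinity, and $|T(z)|\le C|\Im z|^{-5/4}$. For $u\in C_c^\infty(\tau,1)$ we have $X_u(H)=-\frac\beta2\langle T_++T_-,u\rho\rangle$, where $T_\pm$ are the distributional boundary values. So $T_++T_-=0$ on $(\tau,1)$, and $T(z)\sqrt{(z-\tau)(z-1)}$ extends holomorphically across that interval. By Lemma~\ref{l:A2}, it is $O(d^{-3/4})$ at distance $d$ from either endpoint. It is therefore entire, and it vanishes at infinity. Hence $H''=0$, and $H=0$.

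\emph{Step 2: reduction to finitely many functionals.} Put $\Pi_jH=(H(\cdot\wedge\tau),X_{u_1}(H),\dots,X_{u_j}(H))$, with the sum norm. For each $\delta>0$ there is $j$ such that
\[
\|H\|_\infty\le\delta\|H\|_{3/4}+j\|\Pi_jH\|\qquad\text{for all }H\in C^{3/4}[-1,1].
\]
Otherwise, the Arzel\`a--Ascoli theorem would give a counterexample to Step 1. Define
\[
\tilde g(\omega)=L\wedge\inf_{\|H\|_{3/4}\le A}\big(g(H)+Lj\|\Pi_jH-\omega\|\big).
\]
Then $\|\tilde g\|_{\mathrm{BL}}\le Lj$, and $|g-\tilde g\circ\Pi_j|\le2AL\delta$ on the set $\|H\|_{3/4}\le A$. Take $A$ large and then $\delta$ small. Since $\|H\|_{3/4}$ is tight and $x_k\to\tau$, we get
\[
\limsup\E_R|g(H)-\tilde g(H^k,\mathbf X)|\le\varepsilon,\qquad \mathbf X=(X_{u_1},\dots,X_{u_j}).
\]

\emph{Step 3: independence.} Let $E_M$ be any events determined by $x_1,\dots,x_k$. Along a subsequence, the measures $R(\mathbf X\in\cdot)$ and $R(E_M,\mathbf X\in\cdot)$ converge weakly to some $\Lambda$ and $\Lambda_E$. For $\mathbf t\in\R^j$, let $u=\sum t_iu_i$. For large $M$, the map $S_u$ fixes $x_1,\dots,x_k$ on $\cB_3$, so $(S_u)_*R(E_M)=R(E_M)$. By Lemmas~\ref{l:tilt} and~\ref{l:A1}, there is a constant $c$ with
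\[
\int e^{\mathbf t\cdot\mathbf x-c}\,d\Lambda=1,\qquad\int e^{\mathbf t\cdot\mathbf x-c}\,d\Lambda_E=\Lambda_E(\R^j).
\]
Uniqueness of Laplace transforms gives $\Lambda_E=\Lambda_E(\R^j)\Lambda$. The events were arbitrary, so
\[
\E_R[\phi(\mathbf X)\mid x_1,\dots,x_k]-\E_R\phi(\mathbf X)\to0\quad\text{in }L^1
\]
for each bounded continuous $\phi$. By tightness and the Arzel\`a--Ascoli theorem, the supremum of this difference over $\|\phi\|_{\mathrm{BL}}\le Lj$ also tends to $0$ in $L^1$. The lemma follows with $\bar g(\cdot)=\E_R\,\tilde g(\cdot,\mathbf X)$.
\end{proof}

\section{Proofs of auxiliary results}\label{s:aux}

\subsection{A priori estimates}

Fix $\epsilon=10^{-3}$, so that $M^\epsilon=o(\ell^{-1/4})$.

\begin{lemma}\label{l:apriori}
Under Assumption A, there is a complex neighborhood of $[-1,1]$ on which $\sup|\Im z|^{1+\epsilon}|W_p(z)|$ is tight. Moreover, \eqref{e:clt} holds for any test functions $\Phi_p$ that converge to $\Phi$ in $C^3$ near $[-1,1]$.
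\end{lemma}

\begin{proof}
For the Gaussian ensemble, (F2) shows that the area integral of $|\Im z\,W_p(z)|^{2/\epsilon}$ has bounded mean. The sub-mean value inequality on discs of radius $|\Im z|/2$ gives the first claim on a smaller neighborhood.

In general we use the change of variables of \cite[Section 2.1]{Shc}. Let $\zeta_p$ be the increasing map that carries the semicircle law on $[-1,1]$ to $\mu_p$. Near each edge it is a composition of two coordinates of the form \eqref{e:chi}. By (A1), it is thus univalent on a fixed neighborhood of $[-1,1]$, where it converges uniformly to some $\zeta$. Let $\cF$ be the empirical measure of the points $\zeta_p^{-1}(\lambda_j)$, of mass $p$, minus $p$ times the semicircle law. When all points are near $[-1,1]$, the two equilibrium relations show that their density with respect to the Gaussian ensemble is proportional to $e^{X}$, where
\[
X=\frac\beta2\iint\log\zeta_p[s,t]\,d\cF\,d\cF+\Big(1-\frac\beta2\Big)\int\log\zeta_p'\,d\cF .
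\]
By Cauchy's formula, (A2) and (A3), $X$ is tight under both laws. So this is a tilt, and the laws are mutually contiguous. The first claim now transfers from the Gaussian ensemble, because
\[
\zeta_p'(z)W_p(\zeta_p(z))=\int\frac{d\cF(t)}{z-t}+\int\partial_z\log\zeta_p[z,t]\,d\cF(t)
\]
and the supremum of the last term is tight.

Replacing $\zeta_p$ by $\zeta$ changes $X$ by $o(1)$ in probability. By Lemma~\ref{l:A1}, the law of the points $\zeta_p^{-1}(\lambda_j)$ is within $o(1)$, in total variation, of the corresponding law for the fixed potential in (F3). By the first claim and the Helffer--Sj\"ostrand formula, $\sup|\int\Phi\,d\cF_p|/\|\Phi\|_{C^3}$ is tight. Polynomial approximation and (F3) give the second claim.
\end{proof}

\begin{lemma}\label{l:tame}
Consider (E) or (G), with $\eta$ small. Then $\|H\|_{3/4}$ is tight, $x_1\to0$ in probability, and $x_1,\dots,x_{M+1}$ are $1$-rigid with probability tending to $1$.

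For each $\delta>0$ there are sets $Y_M$ of values of $(\lambda_j)_{j>K}$, of probability at least $1-\delta$ for large $M$, with the following property. For any choice of one point in each $Y_M$, the conditional laws of $(x_1,\dots,x_K)$ are within $o(1)$, in total variation, of a tame sequence. In system (G) one can take $G=0$.
\end{lemma}

\begin{proof}
Write $\lambda=\psi(x)$ for the inverse of our change of coordinates. It carries $M\rho$ to the restriction of $N\mu_N$ to $[\psi(1),1]$. On a fixed thin rectangle around $[0,1]$, the maps $(\psi-1)/\psi'(0)$ converge uniformly to a univalent function. We take $\eta$ small compared with this rectangle. On it, $|\Im\psi(z)|\asymp|\psi'(0)\Im z|$, and
\[
G(z,t)=\log\big(\psi[z,t]/\psi'(0)\big)
\]
is holomorphic and bounded. In (G) we have $G=O((M/N)^{2/3})$.

\emph{Step 1: rigidity.} Let $\widetilde W(z)=\psi'(z)W_N(\psi(z))$. Then $A=1+\sup|\Im z|^{1+\epsilon}|\widetilde W(z)|$ is tight. For (E), this is Lemma~\ref{l:apriori}. For (G), (F2) gives $\E|\Im z\,\widetilde W(z)|^q\le C_q$ uniformly in $N$, and the sub-mean value argument applies. Also $x_1\ge-o(1)$ in probability, by (A2) for (E) and by (F1) for (G). We work on the event $x_1\ge-\eta$.

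By Lemma~\ref{l:A2}, $|\widetilde W|\le CA$ near $-3\eta$. In the upper half of the rectangle, the primitive of $\widetilde W$ that vanishes at $-3\eta$ is therefore $O(A(\Im z)^{-\epsilon})$. The imaginary part of its boundary value is $-\pi\tilde h$, where $\tilde h(t)=\#\{j:x_j\le t\}-Mt_+^{3/2}$. Integration over semicircles gives
\[
\Big|\int_s^t\tilde h\Big|\le CA|t-s|^{1-\epsilon},\qquad s,t\in[-1,1+2\eta].
\]
Take $|t-s|=1/M$ and use the monotonicity of the counting function. This yields $|\tilde h|\le CAM^\epsilon$ on $[-1,1+\eta]$, which proves rigidity and $x_1\to0$.

The function $h=\nu(-\infty,\cdot]$ equals $\tilde h\mathbf 1_{(-\infty,1]}$ outside an interval of length $O(\ell^{-1/4}/M)$, on which both are $O(\ell^{-1/4})$. So the primitive of $h$ has $C^{3/4}(\R)$ norm $O(A)$. In particular, $\|H\|_{3/4}$ is tight.

\emph{Step 2: the conditional density.} The equilibrium relation reads, for $0<s<1$,
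\[
\tfrac N2V_N(\psi(s))=MU(s)+M\int G(s,t)\rho(t)\,dt+N\int_{-1}^{\psi(1)}\log(\psi(s)-\lambda)\,d\mu_N(\lambda)+\mathrm{const}.
\]
It extends analytically to $s\in[-4\eta,0]$. Substitute it in the density, together with $\log|\psi(s)-\psi(t)|=\log|s-t|+G(s,t)+\mathrm{const}$. On $\cB_3$, the conditional density takes the form \eqref{e:tame}, with
\[
f(s)=\sum_{j>M}\log(\psi(s)-\lambda_j)-N\int_{-1}^{\psi(1)}\log(\psi(s)-\lambda)\,d\mu_N(\lambda)+\Big(\frac1\beta-\frac12\Big)G(s,s).
\]
When $x_{M+1}$ is $1$-rigid, $f'$ is holomorphic in the part $\Re z<1-\ell/4$ of the rectangle. Off the real axis,
\[
f'(z)=\widetilde W(z)-\int\Big(\frac1{z-t}+\partial_zG(z,t)\Big)d\nu(t)+\Big(\frac1\beta-\frac12\Big)\frac{\psi''(z)}{\psi'(z)} .
\]
By Step 1 and two integrations by parts, this is $O(A|\Im z|^{-5/4})$. Apply Lemma~\ref{l:A2} on the disc of radius $\min(\eta,(1-t)/4)$ about $t\in J$, and then Cauchy's estimate. We obtain the bound on $f$ in Definition~\ref{d:tame}(i), with constant $CA$.

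\emph{Step 3: the sets $Y_M$.} Choose $A_0$ so that Definition~\ref{d:tame}(i) holds with constant $A_0$ with probability at least $1-\delta/3$. For $i\ge1$, choose $A_i$ with $\PP(\|H\|_{3/4}>A_i)\le4^{-i}\delta/3$ for all $M$. Let $Y_M$ be the set on which
\begin{itemize}
\item condition (i) holds with constant $A_0$;
\item the conditional probability of $\|H\|_{3/4}>A_i$ is at most $2^{-i}$, for all $i\ge1$;
\item the conditional probability of $\cB_1^c$ is at most $\PP(\cB_1^c)^{1/2}$.
\end{itemize}
By Markov's inequality, $\PP(Y_M)\ge1-\delta$ for large $M$. On $Y_M$ the conditional laws, further conditioned on $\cB_3$, are tame. In (G) the exponent in \eqref{e:tame} is $O(\ell^{-1/2}M^{-2/3})$, so it can be dropped.
\end{proof}

\subsection{Proofs of Propositions~\ref{p:clt} and~\ref{p:suff}}

The first sentence of Proposition~\ref{p:clt} follows from Lemma~\ref{l:tame}. For $\phi\in C_c^\infty(0,1)$, with high probability, $\int\phi\,dH=\int\Phi_p\,d\cF_p$. Here $\Phi_p(\psi(t))=\int_t^\infty\phi$, extended by constants. These test functions converge in $C^3$, so Lemma~\ref{l:apriori} identifies the limit of $H$ in (E).

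For Proposition~\ref{p:suff}, let $R$ be one tame sequence with $G=0$ supplied by Lemma~\ref{l:tame} for (G). Let $P$ be $P_E$ or $P_G$, and let $L_M\to\infty$. By Lemma~\ref{l:tame} and Proposition~\ref{p:tame}, the value of $\cE_{L_M}$ at the conditional laws of $P$ tends to $0$ uniformly on $Y_M$. The functional $\cE_L$ is convex, $1$-Lipschitz and at most $1$ on probability laws. By Jensen's inequality, $\limsup\cE_{L_M}(P)\le\delta$. Since $\delta$ and the sequence $L_M$ are arbitrary, the proposition follows. \qed

\subsection{Proof of Proposition~\ref{p:gauss}}\label{s:gauss}

Let $\sigma=\alpha^{1/3}$. For odd $j$, put $\phi_j(s)=2T_j(s/\sigma)/(\pi\sqrt{\beta j})$, where $T_j$ is the Chebyshev polynomial. The expansion $-\log|s-t|=\log2+\sum_{j\ge1}\frac2jT_j(s)T_j(t)$ gives
\[
\operatorname{Cov}_\Ai(s,t)=\sum_{j\text{ odd}}\phi_j(s)\phi_j(t),\qquad 0<s,t<\sigma .
\]
The differences of the two means and of the two covariances are analytic on $(-1,1)$ and odd in each variable. Define $\mathbf m$ and $\mathbf S$ by
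\begin{equation}\label{e:mS}
\E\fh_V-\E\fh_\Ai=\sum_j\mathbf m_j\phi_j,\qquad
\frac1{\beta\pi^2}\log\frac{Z[s,-t]}{Z[s,t]}=\sum_{i,j}\mathbf S_{ij}\phi_i(s)\phi_j(t).
\end{equation}
Their entries decay exponentially. The dual functions $T_j(s/\sigma)/\sqrt{\sigma^2-s^2}$, $j$ odd, have finite logarithmic energy and span a dense subspace of the odd distributions of finite energy on $[-\sigma,\sigma]$. So, under both laws, the coefficients of $\fh-\E\fh_\Ai$ in the basis $(\phi_j)$ are well defined and determine the field on $(0,\sigma)$. Their laws are $\mathcal N(\mathbf m,I+\mathbf S)$ and $\mathcal N(0,I)$.

A vector in the kernel of $I+\mathbf S$ decays exponentially. It defines an odd signed measure on $[-\sigma,\sigma]$ whose image under $Z$ has zero mass and zero logarithmic energy, and so it vanishes. The Feldman--H\'ajek theorem now gives equivalence. If $\mathbf S=0$, then $Z(s)/s$ is constant by \eqref{e:mS} and analyticity. This is impossible, because $Z(s)\to\infty$ as $s\to1$. Hence the laws are distinct.

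Near $s=1$ we have $Z\asymp(1-s)^{-1/3}$ and $Z'/Z\asymp(1-s)^{-1}$. So the average of $\fh_V$ over $[1-2\delta,1-\delta]$ has bounded mean and variance as $\delta\to0$. The same average of $\fh_\Ai$ has variance of order $\log(1/\delta)$. Therefore $D(1-)=1$.

Finally, the substitution $\lambda=(1-z^2)/(1+z^2)$ gives
\[
s^3=\int_0^Z\frac{8z^2r(\lambda)}{(1+z^2)^3}\,dz=\frac{8r(1)}3Z^3\Big(1-\frac35\Big(3+\frac{2r'(1)}{r(1)}\Big)Z^2+O(Z^4)\Big).
\]
Thus $Z=(3/(8r(1)))^{1/3}(s+\kappa s^3+O(s^5))$ with $\kappa=2(3\pi/2)^{2/3}\widehat C$. It follows that, for small complex $s,t$,
\begin{align*}
\log\frac{Z[s,-t]}{Z[s,t]}&=-2\kappa st+O(|s|^4+|t|^4),\\
\E\fh_V(s)-\E\fh_\Ai(s)&=-\Big(\frac2\beta-1\Big)\Big(\frac\Theta\pi\Big(\frac3{8r(1)}\Big)^{1/3}s+O(s^3)\Big).
\end{align*}
Since $s=\frac12\pi\sqrt\beta\,\sigma\phi_1(s)$, the leading terms give the stated values of $\mathbf m_1$ and $\mathbf S_{11}$. The remainders are holomorphic for $|s|,|t|\le2\sigma$. Their Chebyshev coefficients therefore decay at a fixed exponential rate, which gives the stated error bounds. \qed

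\section{Conclusion}\label{s:conclusion}

Under Assumption A, the conformal coordinate makes the top $o(p)$ eigenvalues asymptotically indistinguishable from Airy points. For a positive fraction of the spectrum, the difference between the two laws is carried entirely by the Gaussian fluctuations of the counting function.

We mention three open problems. First, our proof uses compactness and gives no rate in $p$. For the complex Jacobi ensemble, Theorem~\ref{t:3} suggests that $\Delta_p(k)$ is of order $(k/p)^{2/3}$ uniformly in $k$, but we have not proved this. Second, \eqref{e:regime} excludes a hard lower edge, such as $n=p$, and there is an analogous question for the Bessel process. Third, for several cuts the fluctuating filling fractions should add a discrete component to the limiting field.

\appendix
\section{Technical results}\label{s:tech}

\begin{lemma}\label{l:A1}
Let $Q$ be a tilt of $P$ by $X$, with constants $c_M$. Then $c_M$ is bounded, the two sequences are mutually contiguous, and
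\[
\lim_{L\to\infty}\limsup_{M\to\infty}\big\|Q-(e^{X-c_M}\wedge L)P\big\|=0 .
\]
If, for a common constant $x_M$ and some $\delta\le\frac12$, the event $|X-x_M|\le\delta$ has probability at least $1-\delta$ under both laws, then $\limsup\|Q-P\|\le C\delta$, with $C$ absolute.
\end{lemma}

\begin{proof}
For large $A$, the event $|X|\le A$ has probability at least $\frac12$ under both laws, and this bounds $c_M$. The log-likelihood ratio is then tight under both laws, which gives contiguity. The displayed norm is at most $Q(e^{X-c_M}>L)+o(1)$. On the event in the last statement, the density ratio varies by a factor of at most $e^{2\delta+o(1)}$ and has average $1+O(\delta)$. So it equals $1+O(\delta)$ there.
\end{proof}

\begin{lemma}\label{l:A2}
Let $F$ be holomorphic on $|z-x|\le d$, with $x$ real, and let $|F(z)|\le A|\Im z|^{-\gamma}$ with $0\le\gamma\le2$. Then $|F|\le CAd^{-\gamma}$ on $|z-x|\le d/2$.
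\end{lemma}

\begin{proof}
On the boundary circle, $|d^2-(z-x)^2|=2d|\Im z|$. Apply the maximum principle to $(d^2-(z-x)^2)^2F(z)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:jacobi}}]
Under \eqref{e:regime}, $d_-$ has a limit in $(1,\infty)$, $d_+$ has a limit in $(1,\infty]$, and $a/d_+$ has a limit in $(0,\infty)$. So (A1) follows from \eqref{e:wachter}.

\emph{The loop equation.} Put $P(\lambda)=(\lambda+d_-)(1-\lambda/d_+)$ and $Q=PV_p'$. The function $Q$ is affine, with bounded coefficients. Let $s(z)=p^{-1}\sum(z-\lambda_j)^{-1}$ and $s_p(z)=\int(z-\lambda)^{-1}d\mu_p$. The interaction is convex on the ordered chamber, and $V_p''\ge b(\lambda+d_-)^{-2}$. The Brascamp--Lieb inequality \cite{BL} thus gives $\operatorname{Var}s(z)=O(p^{-2}|\Im z|^{-4})$ for bounded $z$. Integration by parts with the vector field $P(\lambda)/(z-\lambda)$ gives
\[
P(z)\,\E s(z)^2-Q(z)\,\E s(z)+Q'-\tfrac12P''=O(p^{-1}|\Im z|^{-2}).
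\]
The function $s_p$ solves this equation with right side zero, and $2Ps_p-Q=-C_p\sqrt{z^2-1}$ with $C_p\asymp1$. Hence $e=\E s-s_p$ satisfies
\begin{equation}\label{e:loop}
e\,\big(Pe-C_p\sqrt{z^2-1}\big)=O(p^{-1}|\Im z|^{-2}),\qquad|\Im z|\ge p^{-1/4}.
\end{equation}
Every limit point of $\E s$ is the Cauchy transform of a nonnegative measure. The second solution of the limiting equation, $V'-\lim s_p$, has a pole with residue $-b_\infty<0$, so it is excluded. Thus $e\to0$, and the empirical measure converges to $\mu$ in probability. Its first absolute moment has bounded mean. This follows from $\lambda_j\ge-d_-$ and integration by parts with the field $P$, since $Q'\ge c>0$ and $P''\le0$.

\emph{Proof of (A2).} The function $E(\lambda)=\int\log|\lambda-t|\,d\mu(t)-V(\lambda)/2$ equals a constant $l$ on $[-1,1]$. It decreases strictly away from that interval, at rate $\pi r(\lambda)\sqrt{\lambda^2-1}$. Given the other particles, an unlabeled particle has density proportional to $e^{\beta p\widehat E}$, where $\widehat E(\lambda)=p^{-1}\sum_j\log|\lambda-\lambda_j|-V_p(\lambda)/2$.

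Suppose that the empirical measure of the other particles tends to $\mu$, with bounded first moment. Jensen's inequality with respect to $\mu$ gives $\int e^{\beta p\widehat E}d\lambda\ge e^{\beta p(l-o(1))}$. Upper semicontinuity of the logarithm and the growth of $V_p$ give $\widehat E(\lambda)\le l-c_\delta|\lambda|$ for $|\lambda|\ge1+\delta$. So the particle lies in that region with exponentially small conditional probability. A union bound proves (A2).

\emph{Proof of (A3).} Let $\Gamma_0$ be a thin ellipse around $[-1,1]$, meeting $\R$ at $\pm x_0$. By \eqref{e:loop} and continuity along $\Gamma_0$, we have $e=O(p^{-1}|\Im z|^{-2})$ on the arcs where $|\Im z|\ge p^{-1/4}$. On the remaining arcs, $|W_p|\le2p/|\Im z|\le2|\Im z|^{-5}$. With the variance bound, this gives $\E|W_p|\le C|\Im z|^{-5}$ on $\Gamma_0$. So $(1-x_0^2/z^2)^5W_p(z)$ has a tight $L^1(\Gamma_0)$ norm. By (A2), with high probability this function is holomorphic on and outside $\Gamma_0$, and it vanishes at infinity. Cauchy's formula gives (A3).
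\end{proof}

\end{document}
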